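# A short proof of adaptive dimension reduction in composite regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paris (2012) considers regression functions $r=g\circ h$ on a subset of $\mathbb R^p$, where $g$ is $\beta$-Hölder and $h$ belongs to a class of possibly irregular maps. His main theorem states that a least-squares estimate with a data-driven dimension attains the rate $n^{-\beta/(2\beta+d)}$, up to a logarithmic factor, where $d$ is the unknown *reduced dimension*. It assumes $\beta\ge1$, $\beta>p/2$, an exponential moment for the response, entropy and compactness conditions on the model, and a fixed gap between $r$ and the models of lower dimension. Under these assumptions, we derive the theorem from a single one-sided inequality, whose proof uses one symmetrization and Hoeffding's inequality at dyadic scales. The proof covers every decreasing selection threshold allowed in the original statement. For the constant threshold $1$, which that statement also formally allows, the conclusion holds when the gap exceeds $1$ and can fail otherwise.

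**Index Terms** – Regression estimation, dimension reduction, adaptation, least squares, symmetrization, metric entropy.

**AMS Classification** – 62G08, 62H12.

## 1 Introduction

Regression aims at recovering the function
$$r(x):=\mathbb E(Y\mid X=x)$$
from $n$ independent copies of a pair $(X,Y)$ with values in $\mathscr X\times\mathbb R$, $\mathscr X\subset\mathbb R^p$. If $r$ is only known to be $\beta$-Hölder, the best possible rate is $n^{-\beta/(2\beta+p)}$, which deteriorates quickly with $p$ (see *e.g.* Chapter 3 in Györfi *et al.* (2002)). Sufficient dimension reduction (see Li (1991) and Cook and Li (2002)) escapes this by letting $r$ depend on $X$ through a few linear forms.

Paris (2012) proposed a nonlinear version, in which $r=g\circ h$ and the range of $h$ spans a subspace of unknown dimension $d$. He estimates $d$ by comparing minimal empirical risks with a threshold $b_n$, and then performs least squares in the selected model. His main result, Theorem 4.3, says that this procedure has the rate of least squares with $d$ known, under the assumptions recalled in Section 4. The purpose of the present article is to prove this result more simply.

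The original proof has two separate parts. The rate for known $d$ comes from an oracle inequality, established in a supplement along the lines of Koltchinskii (2006), whose theory of local Rademacher complexities rests on Talagrand's inequality. The consistency of the selected dimension comes from a second, two-sided, uniform deviation bound. Each part has its own truncation of the response and its own bias estimate.

We replace all of this by one inequality. Write $\gamma_n$ for the untruncated empirical risk and $\mu$ for the law of $X$. Fix $\kappa>1$. With overwhelming probability, every $f$ in a model of dimension $\ell$ containing $r$ satisfies
$$\|f-r\|_\mu^2\le\kappa\big(\gamma_n(f)-\gamma_n(r)\big)+K\upsilon_{n,\ell}^2, \tag{1.1}$$
where $\upsilon_{n,\ell}$ is the target rate. Applied three times, (1.1) shows that the selected dimension is not too large, that it is not too small, and that the estimate has the right risk. No bias has to be estimated, because with overwhelming probability neither truncation changes the data. The only results we quote, beyond elementary probability, are Hoeffding's inequality for random signs and the classical entropy bound for Hölder balls.

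Working with the differences $\gamma_n(f)-\gamma_n(r)$ also repairs a step of the original argument. For $b_n=n^{-u'}$ and truncation level $n^u$, the proof of Lemma 5.3 in Paris (2012) needs $1-2u'-4u>(u+u')p/\beta$. This does not follow from the stated condition $2u+u'<2\beta/(2\beta+p)$, as $p=\beta=1$, $u'=1/2$, $u=1/20$ shows. Indeed the stated range contains thresholds smaller than $n^{-1/2}$, which is the typical size of the fluctuations of an individual empirical risk. Our proof covers these thresholds. The printed statement also admits $u'=0$, although $(b_n)$ is introduced there as a decreasing sequence. At that endpoint the statement is false without a restriction on the gap, and we identify the restriction.

The ideas behind (1.1) are known. Inequalities of this form appear in Chapters 11 and 19 of Györfi *et al.* (2002) and in Balázs *et al.* (2016). Keeping a negative term through symmetrization is the method of shifted or offset processes (see Wegkamp (2003), Lecué and Mitchell (2012), Liang *et al.* (2015) and Zhivotovskiy and Hanneke (2018)). Transferring a tail bound from a two-sample variable to its conditional expectation is an idea of Panchenko (2003), and the chaining is that of Dudley (1967).

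The closest work is Liang *et al.* (2015). Their bound in expectation uses bounded responses and two contraction arguments, and their bound in probability assumes a lower isometry property and a bounded moment ratio. Kanade *et al.* (2022) obtain exponential tails for bounded problems through an exponential Efron–Stein inequality. None of these tools or assumptions is needed here. We symmetrize the quadratic and noise terms together and apply chaining once, directly to the resulting vectors.

Section 2 sets out the model. Section 3 states (1.1) precisely, and Section 4 states the adaptation theorem. The proofs are in Section 5, and the appendix gives the counterexample for the constant threshold.

## 2 Description of the model

We keep the notation of Paris (2012). Fix positive numbers $\beta,L,R,\tau,B$ and a probability measure $\mu$ on $\mathscr X$. Let $\mathbf B$ be the open Euclidean ball of radius $R$ centered at the origin of $\mathbb R^p$, and let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The class $\mathscr G$ consists of the $\lfloor\beta\rfloor$-times continuously differentiable functions $g:\mathbf B\to\mathbb R$ with
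$$\|g\|_\beta:=\max_{|j|\le\lfloor\beta\rfloor}\|\partial^jg\|_\infty+\max_{|j|=\lfloor\beta\rfloor}\sup_{z\ne z'}\frac{|\partial^jg(z)-\partial^jg(z')|}{\|z-z'\|^{\beta-\lfloor\beta\rfloor}}\le L .$$
Let $\mathscr H$ be a class of measurable maps $h:\mathscr X\to\mathbb R^p$ with $\sup_x\|h(x)\|<R$, and let $S(h)$ be the linear span of $h(\mathscr X)$. For $\ell\in\{1,\dots,p\}$ we put
$$\mathscr H_\ell:=\{h\in\mathscr H:\dim S(h)\le\ell\},\qquad \mathscr F_\ell:=\{g\circ h:g\in\mathscr G,\ h\in\mathscr H_\ell\}.$$
The classes $\mathscr F_\ell$ increase with $\ell$, and their elements are bounded by $L$.

**Class $\mathscr D$ of distributions.** A law $P$ of $(X,Y)$ belongs to $\mathscr D$ when $X$ has law $\mu$, $r\in\mathscr F_p$ and $\mathbb Ee^{\tau|Y|}\le B$. Its *reduced dimension* is $d:=\min\{\ell:r\in\mathscr F_\ell\}$. Membership is understood up to $\mu$-null sets, and we always use a version of $r$ lying in $\mathscr F_d$.

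We write $\|\cdot\|_Q$ for the norm of $\mathbb L^2(Q)$, for real or vector valued functions. For a class $\mathscr C$, the entropy $H(\varepsilon,\mathscr C)$ is the supremum, over finitely supported probability measures $Q$, of the logarithm of the least number of $\|\cdot\|_Q$-balls of radius $\varepsilon$ covering $\mathscr C$. An *$\varepsilon$-net* of $\mathscr C$ is a subset of $\mathscr C$ containing a point within distance $\varepsilon$ of each element. A covering by $N$ balls of radius $\varepsilon/2$ yields an $\varepsilon$-net with at most $N$ points.

Given a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from $P$ and a level $a>0$, we set
$$\gamma_n(f):=\frac1n\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2,\qquad \gamma_n^{a}(f):=\frac1n\sum_{i=1}^n\big(Y_i\mathbf 1\{|Y_i|\le a\}-f(X_i)\big)^2 .$$
We fix $\alpha>2$ and define
$$T_n:=(\ln n)^{\alpha/2},\qquad \upsilon_{n,\ell}:=\big(T_n^2/n\big)^{\beta/(2\beta+\ell)} .$$
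As in the original article, least-squares minimizers are taken to exist, and estimates and suprema are taken to be measurable.

A quantity is called *negligible* if it is bounded by a sequence that does not depend on $P$ and is $o(n^{-\vartheta})$ for every $\vartheta>0$. This property survives finite sums, square roots and multiplication by powers of $n$. For instance, Markov's inequality gives, for $2n$ copies of $Y$,
$$\mathbb P\Big(\max_{i\le2n}|Y_i|>T_n\Big)\le2nBe^{-\tau T_n}, \tag{2.1}$$
which is negligible because $\alpha>2$.

## 3 Fixed dimension

The following result is the precise form of (1.1).

**Theorem 3.1.** *Fix $\ell\in\{1,\dots,p\}$ and $\kappa>1$. Suppose that $\beta\ge1$, that $\beta>\ell/2$, and that for some $C_0>0$ and $0<s\le\ell/\beta$,*
$$H(\varepsilon,\mathscr H_\ell)\le C_0\varepsilon^{-s}\quad\text{for all }\varepsilon>0. \tag{3.1}$$
*Then there is a constant $K$ such that, for all $P\in\mathscr D$ with $r\in\mathscr F_\ell$, outside an event of negligible probability,*
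$$\|f-r\|_\mu^2\le\kappa\big(\gamma_n(f)-\gamma_n(r)\big)+K\upsilon_{n,\ell}^2\quad\text{for all }f\in\mathscr F_\ell. \tag{3.2}$$

Inequality (3.2) carries two pieces of information. A function that fits the data almost as well as $r$ is close to $r$. Also, since the left-hand side is nonnegative, no function fits the data much better than $r$.

## 4 Adaptation to the reduced dimension

**Assumption (A).** *Each $\mathscr F_\ell$ is compact in $\mathbb L^2(\mu)$.*

Let $R_\ell:=\inf_{f\in\mathscr F_\ell}\mathbb E(Y-f(X))^2$. The gap, and the class of laws with gap at least $\delta$, are
$$\Delta:=\min\{R_\ell-R_p:R_\ell>R_p\},\qquad \mathscr D(\delta):=\{P\in\mathscr D:\Delta\ge\delta\},$$
with $\min\emptyset=+\infty$. Since
$$\mathbb E(Y-f(X))^2-\mathbb E(Y-r(X))^2=\|f-r\|_\mu^2, \tag{4.1}$$
the difference $R_\ell-R_p$ is the squared distance from $r$ to $\mathscr F_\ell$. Under (A) this distance is positive when $\ell<d$, so that
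$$\|f-r\|_\mu^2\ge\Delta\quad\text{for all }\ell<d\text{ and }f\in\mathscr F_\ell. \tag{4.2}$$

We now recall the estimate of Paris (2012). Let $(a_n)$ and $(b_n)$ be positive sequences, let $\hat f_\ell$ minimize $\gamma_n^{T_n}$ over $\mathscr F_\ell$, and put
$$\hat R_\ell:=\inf_{f\in\mathscr F_\ell}\gamma_n^{a_n}(f),\qquad \hat d:=\min\{\ell:\hat R_\ell\le\hat R_p+b_n\},\qquad \hat f:=\hat f_{\hat d}.$$

**Theorem 4.1.** *Suppose that:*

(1) *$\beta\ge1$ and $\beta>p/2$,*

(2) *for each $\ell\in\{1,\dots,p\}$, condition (3.1) holds with some $C_0>0$ and $0<s\le\ell/\beta$,*

(3) *Assumption* (A) *holds.*

*Let $\delta>0$, and suppose that*
$$a_n\ge T_n\ \text{ for large }n,\qquad b_n/\upsilon_{n,p}^2\to+\infty,\qquad \limsup_{n\to+\infty}b_n<\delta. \tag{4.3}$$
*Then $\mathbb P(\hat d\ne d)$ is negligible for $P\in\mathscr D(\delta)$ and, with $X$ independent of the sample,*
$$\limsup_{n\to+\infty}\ \sup_{P\in\mathscr D(\delta)}\upsilon_{n,d}^{-2}\,\mathbb E\big(\hat f(X)-r(X)\big)^2<+\infty. \tag{4.4}$$

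Theorem 4.3 of Paris (2012) asserts (4.4) under (1)–(3) for
$$a_n=n^u,\qquad b_n=n^{-u'},\qquad u>0,\qquad u'\ge0,\qquad 2u+u'<\frac{2\beta}{2\beta+p}.$$
When $u'>0$, these sequences satisfy (4.3) for every $\delta>0$, so Theorem 4.1 gives that result in full. In fact $u>0$ and $0<u'<2\beta/(2\beta+p)$ suffice.

When $u'=0$, they satisfy (4.3) for every $\delta>1$. Appendix A gives a model satisfying (1)–(3) in which (4.4) then fails for every $\delta\le1$, so nothing more can be proved at this endpoint.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

The first lemma follows the covering argument of Paris (2012), which we reproduce for completeness. It uses the theorem of Kolmogorov and Tikhomirov (see Theorem 2.7.1 in van der Vaart and Wellner (1996)): *for every $\varepsilon>0$, the functions on the open ball of radius $R$ in $\mathbb R^\ell$ with $\|g\|_\beta\le L'$ can be covered by at most $\exp(A_0\varepsilon^{-\ell/\beta})$ uniform balls of radius $\varepsilon$, where $A_0$ depends only on $\ell,\beta,R,L'$.*

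**Lemma 5.1.** *Suppose that $\beta\ge1$ and that (3.1) holds with $0<s\le\ell/\beta$. There is $A\ge1$ such that, for every finitely supported probability measure $Q$ and every $\varepsilon\in(0,1]$, the class $\mathscr F_\ell$ has an $\varepsilon$-net for $\|\cdot\|_Q$ with at most $\exp(A\varepsilon^{-\ell/\beta})$ points.*

**Proof** – For $h\in\mathscr H_\ell$, choose a linear isometry $U:\mathbb R^\ell\to\mathbb R^p$ whose range contains $S(h)$. Then $g\circ h=(g\circ U)\circ(U^{\top}h)$, and the chain rule gives $\|g\circ U\|_\beta\le L'$ for all $g\in\mathscr G$, with $L'=L'(p,\beta,L)$. Hence $\mathscr G\circ h$ is covered by at most $\exp(A_0\varepsilon^{-\ell/\beta})$ uniform balls of radius $\varepsilon$.

Since $\beta\ge1$, each $g\in\mathscr G$ is $\sqrt pL$-Lipschitz, so that $\|g\circ h-g\circ h'\|_Q\le\sqrt pL\|h-h'\|_Q$. Letting $h$ run through an $\varepsilon$-net of $\mathscr H_\ell$, we cover $\mathscr F_\ell$ by $\|\cdot\|_Q$-balls of radius $(1+\sqrt pL)\varepsilon$. For $\varepsilon\le1$, the logarithm of their number is at most $(A_0+2^sC_0)\varepsilon^{-\ell/\beta}$. It remains to rescale $\varepsilon$. □

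Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For $w\in\mathbb R^n$, write $\langle\sigma,w\rangle:=n^{-1}\sum_i\sigma_iw_i$ and $|w|_n^2:=n^{-1}\sum_iw_i^2$. Hoeffding's inequality (see Hoeffding (1963)) reads
$$\mathbb P\big(\langle\sigma,w\rangle>x|w|_n\big)\le e^{-nx^2/2},\qquad x>0. \tag{5.1}$$

**Lemma 5.2.** *Let $0<t<2$ and $A\ge1$. Let $(F,\rho)$ be a pseudometric space having, for each $\varepsilon\in(0,1]$, an $\varepsilon$-net with at most $\exp(A\varepsilon^{-t})$ points. Let $(v_f)_{f\in F}$ be vectors of $\mathbb R^n$ such that $|v_f-v_{f'}|_n\le M\rho(f,f')$, and such that $v_r=0$ for some $r\in F$. There is $C=C(A,t)$ such that, for each $\upsilon\in(0,1]$, with probability at least $1-C\exp(-\upsilon^{-t})$,*
$$\langle\sigma,v_f\rangle\le\frac{CM}{\sqrt{n\upsilon^t}}\big(\rho(f,r)+\upsilon\big)\quad\text{for all }f\in F.$$

**Proof** – For $k\ge0$, let $\varepsilon_k:=2^{-k}\upsilon$ and $m_k:=A\varepsilon_k^{-t}$, and fix an $\varepsilon_k$-net with at most $e^{m_k}$ points. Given $f$, let $f_k$ be a nearest point in this net, let $f_{-1}:=r$, and set $w_k:=v_{f_k}-v_{f_{k-1}}$. Then
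$$v_f=\sum_{k\ge0}w_k,\qquad |w_0|_n\le M\big(\rho(f,r)+\upsilon\big),\qquad |w_k|_n\le3M\varepsilon_k\quad(k\ge1).$$
As $f$ varies, $w_k$ takes at most $e^{2m_k}$ values. By (5.1) and a union bound, we have $\langle\sigma,w_k\rangle\le\sqrt{8m_k/n}\,|w_k|_n$ for all $f$ and $k$, except with probability at most
$$\sum_{k\ge0}e^{2m_k-4m_k}\le e^{-m_0}\sum_{k\ge0}e^{-m_k}\le\exp(-\upsilon^{-t})\sum_{k\ge0}\exp(-2^{kt}).$$
Summing these inequalities over $k$ gives
$$\langle\sigma,v_f\rangle\le M\sqrt{\frac{8A}{n\upsilon^t}}\Big(\rho(f,r)+\upsilon+3\upsilon\sum_{k\ge1}2^{-k(1-t/2)}\Big).$$
Both series converge because $0<t<2$. □

**Proof of Theorem 3.1**

Write $t:=\ell/\beta<2$, $\upsilon:=\upsilon_{n,\ell}$ and $\eta:=(\kappa-1)/2$. We may take $n$ so large that $T_n\ge1$ and $\upsilon\le1$. No constant below depends on $n$ or $P$. For $f\in\mathscr F_\ell$, let
$$\psi_f(x,y):=\kappa\big[(y-f(x))^2-(y-r(x))^2\big]-\eta\big(f(x)-r(x)\big)^2 .$$
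Then $\psi_r=0$. Since all functions involved are bounded by $L$, there is $c=c(\kappa,L)$ such that
$$|\psi_f(x,y)-\psi_{f'}(x,y)|\le c(1+|y|)\,|f(x)-f'(x)|. \tag{5.2}$$

*A second sample.* Let $(X_i,Y_i)$, $n<i\le2n$, be an independent copy of the sample, and let $\mathbb E'$ denote expectation with respect to this copy. Let $Q$ be the empirical measure of $X_1,\dots,X_{2n}$, and define
$$v_{f,i}:=\psi_f(X_{n+i},Y_{n+i})-\psi_f(X_i,Y_i),\qquad Z:=\sup_{f\in\mathscr F_\ell}\Big\{\frac1n\sum_{i=1}^nv_{f,i}-2\eta\|f-r\|_Q^2\Big\}.$$
If $\mu_n$ is the empirical measure of $X_1,\dots,X_n$, then (4.1) gives
$$\begin{aligned}
\mathbb E'\,\frac1n\sum_{i=1}^nv_{f,i}&=(\kappa-\eta)\|f-r\|_\mu^2-\kappa\big(\gamma_n(f)-\gamma_n(r)\big)+\eta\|f-r\|_{\mu_n}^2,\\
\mathbb E'\,2\eta\|f-r\|_Q^2&=\eta\|f-r\|_\mu^2+\eta\|f-r\|_{\mu_n}^2 .
\end{aligned}$$
Subtracting, and using $\kappa-2\eta=1$, we obtain
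$$\|f-r\|_\mu^2-\kappa\big(\gamma_n(f)-\gamma_n(r)\big)\le\mathbb E'Z\quad\text{for all }f\in\mathscr F_\ell. \tag{5.3}$$

*The tail of $Z$.* Exchanging observations $i$ and $n+i$ changes the sign of $v_{f,i}$ for every $f$. It changes neither $Q$ nor the joint law of the observations. Hence, with signs $\sigma_i$ independent of both samples, $Z$ has the same law as
$$Z_\sigma:=\sup_{f\in\mathscr F_\ell}\big\{\langle\sigma,v_f\rangle-2\eta\|f-r\|_Q^2\big\}.$$
Fix observations with $\max_{i\le2n}|Y_i|\le T_n$. By (5.2),
$$|v_f-v_{f'}|_n^2\le\frac2n\sum_{i=1}^{2n}(2cT_n)^2\big(f(X_i)-f'(X_i)\big)^2=(4cT_n)^2\|f-f'\|_Q^2 .$$
In view of Lemma 5.1, we can apply Lemma 5.2 with $M=4cT_n$. The definition of $\upsilon$ gives $T_n/\sqrt{n\upsilon^t}=\upsilon$. Thus, with conditional probability at least $1-C\exp(-\upsilon^{-t})$,
$$Z_\sigma\le\sup_{x\ge0}\big\{4cC\upsilon(x+\upsilon)-2\eta x^2\big\}=K_0\upsilon^2,\qquad K_0:=4cC+2c^2C^2/\eta .$$
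Since $\upsilon^{-t}=(n/T_n^2)^{\ell/(2\beta+\ell)}$, this and (2.1) show that $\mathbb P(Z>K_0\upsilon^2)$ is negligible.

*Conclusion.* Taking $f=r$ shows that $Z\ge0$, and (5.2) gives $Z\le2cLn^{-1}\sum_{i\le2n}(1+|Y_i|)$. So $\mathbb EZ^2$ is bounded uniformly in $n$ and $P$. Moreover
$$\mathbb E'Z\le K_0\upsilon^2+\mathbb E'\big[Z\mathbf 1\{Z>K_0\upsilon^2\}\big].$$
The inequalities of Markov and Cauchy–Schwarz then yield
$$\mathbb P\big(\mathbb E'Z>(K_0+1)\upsilon^2\big)\le\upsilon^{-2}\sqrt{\mathbb EZ^2}\,\sqrt{\mathbb P(Z>K_0\upsilon^2)} .$$
This is negligible because $\upsilon^{-2}\le n$. Together with (5.3), it proves the theorem with $K=K_0+1$. □

### 5.2 Proof of Theorem 4.1

Choose $\kappa>1$ with $\kappa\limsup b_n<\delta$, and let $K$ be the largest of the constants given by Theorem 3.1 for $\ell=1,\dots,p$. By (4.3), for all $n$ beyond a rank that does not depend on $P$,
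$$a_n\ge T_n,\qquad K\upsilon_{n,p}^2\le b_n,\qquad \kappa b_n+K\upsilon_{n,p}^2<\delta .$$
Let $P\in\mathscr D(\delta)$. Let $\Omega_n$ be the event on which $\max_{i\le n}|Y_i|\le T_n$ and (3.2) holds for both $\ell=d$ and $\ell=p$. Its complement has negligible probability, by (2.1) and Theorem 3.1.

On $\Omega_n$ neither truncation has any effect. Hence $\hat R_\ell=\gamma_n(\hat f_\ell)=\min_{\mathscr F_\ell}\gamma_n$ for every $\ell$, and
$$\hat R_p\le\hat R_d\le\gamma_n(r).$$

First, apply (3.2) with $\ell=p$ to $\hat f_p$. Its left-hand side is nonnegative, so
$$\hat R_d\le\gamma_n(r)\le\hat R_p+K\upsilon_{n,p}^2/\kappa\le\hat R_p+b_n .$$
Therefore $\hat d\le d$.

Next, the definition of $\hat d$ gives $\gamma_n(\hat f)\le\hat R_p+b_n\le\gamma_n(r)+b_n$. Applying (3.2) with $\ell=p$ to $\hat f$, we get
$$\|\hat f-r\|_\mu^2\le\kappa b_n+K\upsilon_{n,p}^2<\delta\le\Delta .$$
Since $\hat f\in\mathscr F_{\hat d}$, it follows from (4.2) that $\hat d\ge d$.

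Finally, we now have $\hat d=d$ on $\Omega_n$, so $\hat f\in\mathscr F_d$ and $\gamma_n(\hat f)\le\gamma_n(r)$. Inequality (3.2) with $\ell=d$ gives $\|\hat f-r\|_\mu^2\le K\upsilon_{n,d}^2$.

Outside $\Omega_n$ we use $|\hat f-r|\le2L$. As $\upsilon_{n,d}^{-2}\le n$, we conclude that
$$\upsilon_{n,d}^{-2}\,\mathbb E\big(\hat f(X)-r(X)\big)^2\le K+4L^2n\,\mathbb P(\Omega_n^c),$$
and the last term tends to $0$ uniformly over $\mathscr D(\delta)$. □

## A The constant threshold

We show that (4.4) can fail when $b_n=1$ and $\delta\le1$. Take $p=\beta=R=2$, $L=3$, $\tau=1$ and $B=e$. Let $\mu$ be uniform on $\mathscr X=\{(1,0),(0,1)\}$, and let $\mathscr H$ consist of the zero map and the identity.

Condition (1) holds, and so does condition (2), with $C_0=1$ and $s=1/2$. The class $\mathscr F_1$ consists of the constants in $[-3,3]$, and $\mathscr F_2$ is compact by the Arzelà–Ascoli theorem. Hence (A) holds.

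The function $g(z)=z_1-z_2$ has $\|g\|_2=2\sqrt2\le L$. Let $Y:=g(X)$, which is a uniform sign. Then $d=2$, $R_2=0$ and $R_1=1$, so this law belongs to $\mathscr D(\delta)$ for every $\delta\le1$.

Taking $f=0$ shows that $\hat R_1\le1\le\hat R_2+b_n$ for every sample. Thus $\hat d=1$, the estimate $\hat f$ is a constant function, and $\|\hat f-r\|_\mu^2\ge1$ for all $n$. So (4.4) fails.
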